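# A Nearly Tight High-Dimensional Lower Bound for Exponential Euler Kinetic Langevin Monte Carlo Under Every Deterministic Step Size and Friction Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Gruffaz, Park and Durmus showed that kinetic Langevin Monte Carlo (KLMC) with the exponential integrator remains stable from the underdamped to the overdamped regime, with longer steps than earlier analyses allowed. Their complexity bound, $\widetilde{\mathrm O}(\kappa^{3/2}d^{1/2}/\epsilon)$, draws no benefit from this freedom. We determine how much can be gained, even when the step size and the friction follow an arbitrary deterministic schedule with no stability restriction. Consider $\alpha$-strongly log-concave targets with a large condition number $\kappa$, and let $1\le\epsilon\le\kappa^{-C}d^{1/2}$ for a universal $C$. In the worst case over targets and initial laws, reducing the Wasserstein-2 error from $\alpha^{-1/2}d^{1/2}$ to $\alpha^{-1/2}\epsilon$ takes $\kappa d^{1/2}/\epsilon$ steps under the best schedule, up to a power of $\log\kappa$. The upper bound follows from a known result for the overdamped limit. Our contribution is the lower bound, which also gives $\widetilde\Omega(\kappa d^{1/2})$ in total variation once $d$ exceeds a fixed power of $\kappa$. The hard potential differs from a quadratic only on a thin shell, which the overheated iterates mostly miss. A non-Gaussian example is necessary: on Gaussian targets, the best schedule needs only $\widetilde\Theta(\kappa^{1/2}+d^{1/2}/\epsilon)$ steps.

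## 1 Introduction

Let $U:\mathbb R^d\to\mathbb R$ be a potential and $\pi\propto\mathrm e^{-U}$ the target. The kinetic Langevin dynamics with friction $\gamma>0$ and inverse mass $\eta>0$,
$$
\mathrm dX_t=V_t\,\mathrm dt,\qquad \mathrm dV_t=-\eta\nabla U(X_t)\,\mathrm dt-\gamma V_t\,\mathrm dt+\sqrt{2\gamma\eta}\,\mathrm d\mathsf B_t, \tag{1}
$$
leaves $\pi\otimes\mathrm N(0,\eta\mathrm I_d)$ invariant. Here $\mathsf B$ is a Brownian motion. Freezing the gradient over a step of length $h$ and solving the rest exactly gives the exponential integrator. We call the resulting sampler KLMC.

Suppose $U$ is $\alpha$-strongly convex and $\beta$-smooth, with $\kappa=\beta/\alpha$. The analysis of Cheng et al. [CCBJ18], as refined in [DR20, SZ21], shows that $\widetilde{\mathrm O}(\kappa^{3/2}d^{1/2}/\epsilon)$ steps bring the Wasserstein-2 error below $\alpha^{-1/2}\epsilon$. Kim, Gruffaz, Park and Durmus [KGPD25] enlarged the admissible set of $(h,\gamma)$ so that it reaches the overdamped limit, where KLMC becomes Langevin Monte Carlo (LMC). They point out that the longer steps did not improve their complexity bound. Pedrotti and Whalley [PW26] have since shown that LMC needs only $\widetilde{\mathrm O}(\kappa d^{1/2}/\epsilon)$ steps.

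Since one integrator covers both regimes, a single run can use both. It could travel ballistically at low friction and then remove its discretization error at high friction. Varying the parameters is known to help elsewhere. Step size schedules accelerate gradient descent [AP25], and varying integration times accelerate exact Hamiltonian Monte Carlo on Gaussians [WW23]. To find the limits of the exponential integrator, one therefore has to consider all schedules.

The published lower bounds known to us keep the parameters constant. A Gaussian calculation gives $d^{1/2}/\epsilon$ for LMC [Wib18, Ex. 2]. Another, due to Bou-Rabee [BR26, App. A], rules out $\kappa^{1/2}$ acceleration of KLMC at any fixed $(h,\gamma)$. For Metropolized samplers, Lee, Shen and Tian [LST21] leave variable step sizes as an open problem.

Our contributions are the following.

- **Section 3.1.** For large $\kappa$, and $d$ at least a fixed power of $\kappa$, we construct a hard target for any given deterministic schedule (Theorem 3.1). The schedule may contain unstable steps, arbitrarily small friction, and overdamped phases.
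- **Section 3.2.** For $1\le\epsilon\le\kappa^{-C}d^{1/2}$, the optimal worst-case complexity over all schedules is $\kappa d^{1/2}/\epsilon$, up to a power of $\log\kappa$ (Corollary 3.2). The exponent $3/2$ in [KGPD25] can thus be lowered to $1$ and no further.
- **Section 3.3.** On Gaussian targets, alternating between the two regimes achieves the additive complexity $\kappa^{1/2}+d^{1/2}/\epsilon$, up to logarithms (Proposition 3.3). Hence the Gaussian obstruction of [BR26] disappears under schedules, and Gaussian examples cannot prove Theorem 3.1.

Section 4 discusses limitations, and Section 5 contains the proofs.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\mathrm W_2$ for the Wasserstein-2 distance, and $\mathrm{TV}$ for total variation. The constants $c,C>0$, and those hidden in $\lesssim$, $\asymp$ and $\mathrm O(\cdot)$, are universal. A tilde hides logarithmic factors.

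### 2.1 Exponential Euler Discretization with a Schedule

A *schedule* is a deterministic sequence $(h_k,\gamma_k)_{0\le k<n}$ of pairs of positive numbers. It may depend on $\alpha,\beta,d,\epsilon$, but not otherwise on the target. For $\eta=1$, KLMC is
$$
\begin{aligned}
X_{k+1}&=X_k+a_kV_k-b_k\nabla U(X_k)+\xi^X_{k+1},\\
V_{k+1}&=\delta_kV_k-a_k\nabla U(X_k)+\xi^V_{k+1},
\end{aligned}\tag{2}
$$
where $\delta_k\triangleq\mathrm e^{-\gamma_kh_k}$, $a_k\triangleq(1-\delta_k)/\gamma_k$ and $b_k\triangleq(\gamma_kh_k-1+\delta_k)/\gamma_k^2$. The noise pairs are independent centered Gaussians with covariance $D_k\otimes\mathrm I_d$, where
$$
D_k\triangleq\begin{pmatrix}2b_k-a_k^2&a_k(1-\delta_k)\\ a_k(1-\delta_k)&1-\delta_k^2\end{pmatrix}.
$$
The chain starts from $(X_0,V_0)\sim\mu\otimes\mathrm N(0,\mathrm I_d)$ and outputs $X_n$.

### 2.2 Assumptions on the Potential

**Assumption 2.1.** $U\in C^2(\mathbb R^d)$, and $\alpha\mathrm I_d\preceq\nabla^2U\preceq\beta\mathrm I_d$ everywhere.

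Let $N(\kappa,d,\epsilon)$ be the least length of a schedule that achieves $\sqrt\alpha\,\mathrm W_2(\mathrm{Law}(X_n),\pi)\le\epsilon$ for every such $U$ and every $\mu$ with $\sqrt\alpha\,\mathrm W_2(\mu,\pi)\le\sqrt d$. Define $N_{\mathrm{Gauss}}$ in the same way, with $U$ restricted to quadratics.

### 2.3 Parametrization

The substitution $(V,h,\gamma)\mapsto(V/\sqrt\eta,\,h\sqrt\eta,\,\gamma/\sqrt\eta)$ reduces any inverse mass to $\eta=1$. Rescaling space and time shows that $\alpha$ and $\beta$ matter only through $\kappa$.

Three limits of the coefficients $(a_k,b_k,\delta_k)$ are useful:

- $(0,\tau,0)$ is an LMC step of size $\tau$, which also redraws the momentum;
- $(h,h^2/2,1)$ is a frictionless step;
- $(0,0,\delta)$ is a partial momentum refreshment.

For fixed $n$, coupling the noises and applying the discrete Grönwall inequality shows that $\mathrm{Law}(X_n)$ is $\mathrm W_2$-continuous in the coefficients, uniformly over the above $U$ and $\mu$. Admitting these limit steps therefore changes the attainable error by an arbitrarily small amount.

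## 3 Main Results

### 3.1 A Lower Bound for Every Schedule

**Theorem 3.1.** *There are universal constants $\kappa_\star,C_\star,c_\star>0$ with the following property. Let $\kappa\ge\kappa_\star$ and $C_\star\sqrt{\log\kappa}\le s\le\kappa^{-C_\star}\sqrt d$. For any schedule of length*
$$
n\le\frac{\kappa\sqrt d}{s\,(\log\kappa)^{21}},
$$
*there exist $U\in C^\infty$ satisfying Assumption 2.1 and a Gaussian initial law $\mu$ with $\sqrt\alpha\,\mathrm W_2(\mu,\pi)\le s$, such that*
$$
\sqrt\alpha\,\mathrm W_2(\mathrm{Law}(X_n),\pi)\ge c_\star s
\qquad\text{and}\qquad
\mathrm{TV}(\mathrm{Law}(X_n),\pi)\ge0.9 .
$$

*Proof.* See Sections 5.1–5.7. ∎

Unless the schedule already fails on a Gaussian, the example is as follows. Normalize $\beta=2$ and set $m=d-1$. Split the position into a slow coordinate $x\in\mathbb R$ and a fast block $y\in\mathbb R^m$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For a small constant $c_0$, set
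$$
U(x,y)=\frac{\omega^2x^2}2+\frac{|y|^2}2-c_0s\,\omega x\;\psi\Big(\frac{\omega x}s\Big)\,\psi\Big(\frac{|y|^2-m}{s\sqrt m}\Big). \tag{3}
$$
Only the frequency $\omega\asymp\kappa^{-1/2}$ depends on the schedule.

The target concentrates on the shell $\big||y|^2-m\big|\le s\sqrt m$, where the last term shifts $\omega x$ by $c_0s$. Freezing the gradient heats the fast block, which pushes $y$ out of the shell. There the shift is invisible. We show that staying near the shell long enough to move $x$ costs about $\kappa\sqrt d/s$ steps, however the friction is distributed over time.

Coupling fast coordinates to a weakly confined one was used by Chen, Chewi, Lu and Zhang [CCLZ26, Thm. 5.2] for the overdamped Heun scheme with a constant step. Changing a function where an algorithm does not query it is a classical device [NY83]. The difficulty here is that the iterates may enter and leave the shell many times. Each visit perturbs the fast block, and at low friction these perturbations could accumulate over many oscillations.

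### 3.2 Sampling Complexity

**Corollary 3.2.** *For all sufficiently large $\kappa$ and all $1\le\epsilon\le\kappa^{-C_\star-1}\sqrt d$,*
$$
\frac{c}{(\log\kappa)^{22}}\,\frac{\kappa\sqrt d}{\epsilon}\;\le\;N(\kappa,d,\epsilon)\;\le\;C\,\frac{\kappa\sqrt d}{\epsilon}.
$$

*Proof.* For the lower bound, apply Theorem 3.1 with $s=\max\{2\epsilon/c_\star,\,C_\star\sqrt{\log\kappa}\}$.

For the upper bound, recall that LMC with step $\tau\le1/\beta$ contracts $\mathrm W_2$ by $1-\alpha\tau$. By [PW26, Thm. 1], its stationary law is within $6\tau\sqrt{\kappa\beta d}$ of $\pi$ under Assumption 2.1. In stage $i=0,1,\dots$, take $\lceil2/(\alpha\tau)\rceil$ steps of size $\tau=2^{-i}/(24\beta)$. Since $\frac54\mathrm e^{-2}+\frac14<\frac12$, this stage lowers the bound on $\sqrt\alpha\,\mathrm W_2$ from $2^{-i}\sqrt d$ to $2^{-i-1}\sqrt d$. Reaching $\epsilon/2$ takes $\mathrm O(\kappa\sqrt d/\epsilon)$ steps in total. Section 2.3 converts them into KLMC steps. ∎

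The weighted phase-space distance of [KGPD25] dominates a constant multiple of the distance between position marginals, so the lower bound applies to it too.

### 3.3 Gaussian Targets

**Proposition 3.3.** *For $\kappa\ge2$ and $0<\epsilon\le\sqrt d/2$,*
$$
\sqrt\kappa+\frac{\sqrt d}\epsilon\;\lesssim\;N_{\mathrm{Gauss}}(\kappa,d,\epsilon)\;\lesssim\;\Big(\sqrt\kappa+\frac{\sqrt d}\epsilon\Big)\log^3\frac{\kappa\sqrt d}\epsilon .
$$

*Proof.* See Section 5.8. ∎

## 4 Discussions

In the range of Corollary 3.2, overdamped steps of decreasing size are worst-case optimal among all schedules, up to logarithms of $\kappa$. Momentum and long steps give no polynomial gain. The obstruction belongs to this integrator: the exponential midpoint scheme, for example, has dimension dependence $d^{1/4}$ [CCLZ26].

The result has the following limitations.

- For $\epsilon\ll1$ and large $d$, we obtain only $\widetilde\Omega(\kappa\sqrt d+\sqrt d/\epsilon)$, rather than the product.
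- The dimension must exceed a fixed power of $\kappa$. We have optimized neither this power nor that of the logarithm.
- The initial law is chosen together with the target. This matches guarantees such as that of [KGPD25], which hold for every initial law, but it does not treat a start at the mode specifically.
- Random and state-dependent schedules are not covered. Neither is changing $\eta$ during the run without rescaling the momentum.

## 5 Proofs

In Sections 5.1–5.7 we take $\beta=2$ and $\alpha=2/\kappa$, and write
$$
m\triangleq d-1,\qquad\theta\triangleq s/\sqrt m,\qquad L\triangleq\log\kappa,\qquad\nu\triangleq2\kappa L^{-21}.
$$
Thus $n\theta\le\nu$ and, for $\kappa$ large, $1\le\nu\le\kappa$.

A quantity is *negligible*, written $\mathsf{neg}$, if it is at most $C\kappa^C\theta^c$ with constants independent of $C_\star$. Only finitely many such bounds occur. Choosing $C_\star$ last, we can make each of them, as well as $\mathrm e^{-cs^2}$, smaller than any required power of $1/\kappa$. We use the standard bound $\mathbb P(|\chi^2_m-m|\ge mt)\le2\mathrm e^{-mt^2/8}$ for $0<t<1$.

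### 5.1 Measuring Time

Let $t_k\triangleq\sum_{l<k}h_l$, let $\gamma(t)\triangleq\gamma_k$ on $[t_k,t_{k+1})$, and put $\Gamma(t,t')\triangleq|\int_t^{t'}\gamma|$. For an interval $J$, define
$$
\ell(J)^2\triangleq\int_J\int_J\mathrm e^{-\Gamma(t,t')}\,\mathrm dt\,\mathrm dt',\qquad\ell_{j,k}\triangleq\ell([t_j,t_k]).
$$
The kernel is the covariance of a unit-variance Ornstein–Uhlenbeck momentum, so $\ell(J)$ is the standard deviation of a free particle's displacement during $J$. Hence $\ell$ is subadditive over adjacent intervals, and $\ell^2$ is superadditive because the kernel is positive. The Cauchy–Schwarz inequality for covariances gives
$$
\int_J\mathrm e^{-\Gamma(t,t')}\,\mathrm dt'\le\ell(J)\le|J|\quad\text{for all }t. \tag{4}
$$
In particular, $a_k^2\le\ell_{k,k+1}^2=2b_k$.

Fix $\phi\triangleq10^{-4}$. Starting from $t_n$ and moving left, cut $[0,t_n]$ into *segments* $I_1,I_2,\dots$ with $\int_{I_i}\gamma=\phi$. The leftmost segment may have less friction. The kernel is at least $\mathrm e^{-\phi}$ on $I_i\times I_i$ and at most $\mathrm e^{-\phi(|i-i'|-1)}$ on $I_i\times I_{i'}$. Therefore
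$$
\ell(J)^2\asymp\sum_i|J\cap I_i|^2. \tag{5}
$$

### 5.2 Quadratic Potentials

For the scalar potential $\lambda x^2/2$ with $\lambda=\omega^2$, the linear part of (2) is
$$
S_l\triangleq\begin{pmatrix}1-\lambda b_l&a_l\\-\lambda a_l&\delta_l\end{pmatrix}.
$$
Let $(A_{k,l},B_{k,l})$ be the first row of $S_{k-1}\cdots S_l$, which is $(1,0)$ when $l=k$. Define
$$
Z_{k,l}\triangleq A_{k,l}+\mathrm i\omega B_{k,l},\qquad G_{k,l}\triangleq b_lA_{k,l+1}+a_lB_{k,l+1},\qquad\Theta_k(\lambda)\triangleq\sum_{l<k}(\lambda G_{k,l})^2 .
$$
Adding $f_l$ to the gradient at each step $l$ changes $X_k$ by $-\sum_{l<k}G_{k,l}f_l$. The coefficients satisfy
$$
A_{k,l}=A_{k,l+1}-\lambda G_{k,l},\qquad B_{k,l}=a_lA_{k,l+1}+\delta_lB_{k,l+1}. \tag{6}
$$
Set $\bar A_k(t)\triangleq A_{k,l+1}$ on $[t_l,t_{l+1})$. Direct integration shows that
$$
B_k(t)\triangleq\int_t^{t_k}\mathrm e^{-\Gamma(t,t')}\bar A_k(t')\,\mathrm dt'
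\quad\text{satisfies}\quad
B_k(t_l)=B_{k,l},\quad\int_{t_l}^{t_{l+1}}B_k(t)\,\mathrm dt=G_{k,l}. \tag{7}
$$

**Lemma 5.1.**

*(i) The noise of steps $j,\dots,k-1$ contributes to $X_k$ a variance $\sigma_{k,j}^2$ with*
$$
\lambda\sigma_{k,j}^2=1-|Z_{k,j}|^2+\sum_{l=j}^{k-1}(\lambda G_{k,l})^2 .
$$
*A chain started at the target thus has $X_k\sim\mathrm N(0,(1+\Theta_k(\lambda))/\lambda)$. Moreover, $|Z_{k,l}|^2\le|Z_{k,l+1}|^2+(\lambda G_{k,l})^2$.*

*(ii) If $\lambda\ell_{j,k}^2\le1$, then $\frac12\le A_{k,j}\le1$. If $j<k$ and $\lambda\ell_{j+1,k}^2\le1$, then $0\le B_{k,j}\le\ell_{j,k}$, all $G_{k,l}$ with $j\le l<k$ are nonnegative, and their sum lies in $[\ell_{j,k}^2/4,\ \ell_{j,k}^2/2]$.*

*(iii) Suppose $j\le j'\le k$, the interval $[t_j,t_{j'}]$ lies in one segment, and $\lambda\sum_{l=j}^{j'-1}h_l^2\le\phi$. Then*
$$
\big\lfloor\omega(t_{j'}-t_j)/2\pi\big\rfloor\,|Z_{k,j'}|\le\sqrt{n\Theta_k(\lambda)} .
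$$

*Proof.* (i) With $\Sigma=\mathrm{diag}(1/\lambda,1)$, multiplication gives
$$
S_l\Sigma S_l^\top+D_l=\Sigma+\lambda(b_l,a_l)^\top(b_l,a_l).
$$
Evaluate both quadratic forms at $(A_{k,l+1},B_{k,l+1})$. Summing over $l$ gives the identity, and $D_l\succeq0$ gives the inequality.

(ii) Use backward induction on $j$. If $\bar A_k\in[\frac12,1]$ on $[t_j,t_k]$, the claims on $B$ and $G$ follow from (4) and (7). The claim on $A$ then follows from $A_{k,j}=1-\lambda\sum_{l\ge j}G_{k,l}$.

(iii) By (6),
$$
|Z_{k,l}-\mathrm e^{\mathrm i\omega h_l}Z_{k,l+1}|\le4(\lambda h_l^2+\gamma_lh_l)|Z_{k,l+1}|.
$$
So $Z_{k,l}$ equals $\mathrm e^{\mathrm i\omega(t_{j'}-t_l)}Z_{k,j'}$ up to a relative error of $\mathrm e^{8\phi}-1<0.01$. Since $\omega h_l\le0.01$, its real part varies by at least $|Z_{k,j'}|$ in each full period. Its total variation is at most $\sum_l\lambda|G_{k,l}|\le\sqrt{n\Theta_k(\lambda)}$. ∎

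### 5.3 Choice of the Slow Frequency

Let $\omega_0\triangleq2/\sqrt\kappa$ and $\Omega\triangleq[\omega_0,2\omega_0]$, so that $\omega^2\in[2\alpha,8\alpha]$ for $\omega\in\Omega$.

Suppose first that $\Theta_n(\omega^2)>\theta$ for some $\omega\in\Omega$. Take $U=\omega^2|x|^2/2$ on $\mathbb R^d$ and $\mu=\pi$. By Lemma 5.1(i),
$$
\sqrt\alpha\,\mathrm W_2(\mathrm{Law}(X_n),\pi)\ge\sqrt{d/8}\,\big(\sqrt{1+\theta}-1\big)\ge s/8 .
$$
The event $\{\omega^2|x|^2\le d(1+\theta/2)\}$ shows that $\mathrm{TV}\ge0.9$, so Theorem 3.1 holds in this case. From now on we assume
$$
\Theta_n(\omega^2)\le\theta\qquad\text{for all }\omega\in\Omega. \tag{8}
$$

For $\lambda=\omega^2$ with $\omega\in\Omega$, we drop the terminal index $k=n$ and write $A_l,B_l,Z_l,G_l,\bar A(t),B(t)$. By (8) and Lemma 5.1(i),
$$
|Z_l|^2\le|Z_j|^2+\theta\ \ (l\le j),\qquad|Z_l|^2\le2,\qquad\lambda|G_l|\le\sqrt\theta,\qquad\sum_l\lambda|G_l|\le\sqrt\kappa . \tag{9}
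$$

The next lemma splits the run into a past, which the slow coordinate forgets, and a final stretch of short steps.

**Lemma 5.2.** *There are $\omega\in\Omega$ and $k_0\in\{0,\dots,n\}$ such that, with $T_i\triangleq|I_i\cap[t_{k_0},t_n]|$:*

*(i) $|Z_l|\le2\kappa^{-3}$ for $l<k_0$;*

*(ii) $b_l\le\theta^{1/4}$ for $l\ge k_0$;*

*(iii) $\max_iT_i\lesssim\kappa^4$ and $\sum_i\min(T_i^2,\kappa)\lesssim\kappa L$;*

*(iv) $\sum_i\bar B_i^2\lesssim\kappa L$, where $\bar B_i$ is the supremum of $|B(t)|$ over $I_i\cap[t_{k_0},t_n]$.*

*Proof.* Let $k_0$ be the least index such that $|Z_l|>\kappa^{-3}$ for all $l\ge k_0$ and all $\omega\in\Omega$. If $k_0>0$, select an $\omega$ with $|Z_{k_0-1}|\le\kappa^{-3}$. Otherwise select any $\omega$. Then (i) follows from (9).

We show by backward induction on $j=n,\dots,k_0$ that
$$
b_l\le\theta^{1/4}\ \text{ for }j\le l<n,\qquad\text{and}\qquad\ell_{j,n}\le\kappa^5. \tag{10}
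$$
This is trivial for $j=n$. Assume it for some $j\ge k_0$. In Steps 1–4, $\omega$ ranges over $\Omega$, and $T_i$ denotes $|I_i\cap[t_j,t_n]|$.

*Step 1: comparison with a damped oscillator.* Put $A(t)\triangleq1-\lambda\int_t^{t_n}B$ and $Z(t)\triangleq A(t)+\mathrm i\omega B(t)$. Then $Z(t_l)=Z_l$, $\dot A=\lambda B$ and $\dot B=-\bar A+\gamma B$. On step $l$,
$$
\int_{t_l}^{t_{l+1}}|B|\le b_l|A_{l+1}|+a_l|B_{l+1}|\le|G_l|+3b_l,
$$
so $|A-\bar A|$ is negligible on $[t_j,t_n]$.

Let $\tilde Z=\tilde A+\mathrm i\omega\tilde B$ solve the same equations with $\tilde A$ in place of $\bar A$, and with $\tilde Z(t_n)=1$. Its modulus is nondecreasing in $t$, and
$$
-\tfrac{\mathrm d}{\mathrm dt}|Z-\tilde Z|^2\le2\lambda\,|B-\tilde B|\,|A-\bar A| .
$$
By (7) and its analogue for $\tilde B$, we have $\int_{t_j}^{t_n}(|B|+|\tilde B|)\lesssim\ell_{j,n}^2\le\kappa^{10}$. Hence $|Z-\tilde Z|$ is negligible. In particular,
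$$
|\tilde Z(t_j)|\ge\kappa^{-3}/2\qquad\text{for every }\omega\in\Omega. \tag{11}
$$

*Step 2: the sum in (iii).* In reversed time, consider a point that rotates at angular speed $\omega$ and is projected on the real axis at the times of a Poisson process of intensity $\gamma(t)$. Its mean solves the equation of $\tilde Z$. (This is the mean motion of randomized Hamiltonian Monte Carlo [BS17].) The propagator of $\tilde Z$ across an interval therefore has norm at most $\mathbb E\prod_g|\cos\omega g|$, where $g$ runs over the gaps between consecutive Poisson points in that interval.

Call a union of consecutive full segments a *block* if its segments other than the two outer ones satisfy $\sum\min(T_i^2,\kappa)\ge\kappa$. Each inner segment contains no Poisson point with probability $\mathrm e^{-\phi}$. By Markov's inequality and independence, with probability at least $c$ both outer segments contain a point and the empty inner segments carry at least half of this sum. On that event there are two possibilities.

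- Some gap is at least $1/(2\omega_0)$. Then its factor $|\cos\omega g|$ has average at most $1-c$ over $\Omega$.
- All gaps satisfy $\omega g\le1$. Since $\sum g^2\ge\kappa/2$, the product is at most $\exp(-\omega_0^2\sum g^2/2)\le\mathrm e^{-1}$.

Thus the norm of the propagator across a block has average at most $1-c$ over $\Omega$. By Jensen's inequality, each of a family of disjoint blocks lowers the average of $\log|\tilde Z(t_j)|$ by at least $c$. By (11), the interval $[t_j,t_n]$ contains only $\mathrm O(L)$ disjoint blocks. Forming blocks greedily gives $\sum_i\min(T_i^2,\kappa)\lesssim\kappa L$.

*Step 3: the length of a segment.* By (5) and (10), each step meets each segment in a set of negligible length, and $T_i\lesssim\kappa^5$. Lemma 5.1(iii) therefore applies to the steps inside a segment. It gives $\omega T_i\lesssim1+\kappa^3\sqrt{n\theta}$, so $T_i\lesssim\kappa^4$. With Step 2 and (5), we get $\ell_{j,n}^2\lesssim\kappa^8L$, and hence $\ell_{j,n}\le\kappa^5-1$.

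*Step 4: the preceding step is short.* We claim that $b_{j-1}\le C\kappa^C\sqrt\theta$ if $j>0$.

Suppose first that all $T_i\le7/\omega_0$. Then $\omega_0^2\ell_{j,n}^2\lesssim L$. Regard $f(\lambda)\triangleq G_{j-1}$ as a polynomial in $\lambda\in\mathbb C$. By (7),
$$
|G_l(\lambda)|\le G_l(0)\max_{l'>l}|A_{l'}(\lambda)|,\qquad\sum_{l\ge j}G_l(0)=\ell_{j,n}^2/2 .
$$
With (6), this gives $|f(\lambda)|\le f(0)\exp(|\lambda|\ell_{j,n}^2/2)$. So $|f|\le\kappa^Cf(0)$ on the disc $|\lambda|\le8\omega_0^2$, while $|f|\le\kappa\sqrt\theta$ on the slit $[\omega_0^2,4\omega_0^2]$ by (9). The harmonic measure of the slit, seen from $0$, is a universal $c\in(0,1)$. Subharmonicity of $\log|f|$ yields
$$
f(0)\le(\kappa\sqrt\theta)^c\,(\kappa^Cf(0))^{1-c}.
$$
Since $b_{j-1}\le f(0)$, the claim follows.

Suppose instead that some $T_i>7/\omega_0$. Let $\varphi_\omega(t)$ be the continuous argument of $\tilde A+\mathrm i\omega_0\tilde B$, with $\varphi_\omega(t_n)=0$. It solves
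$$
-\dot\varphi=\omega_0\cos^2\varphi+(\omega^2/\omega_0)\sin^2\varphi-\gamma\sin\varphi\cos\varphi .
$$
The right side is $\pi$-periodic in $\varphi$ and nondecreasing in $\omega$. Hence, once $\varphi_{2\omega_0}-\varphi_{\omega_0}$ is at least a given multiple of $\pi$, it remains so at all earlier times. In particular it is nonnegative.

Across the long segment, $\arg\tilde Z$ turns by $\omega T_i$ up to an error of $\phi/2$, and it differs from $\varphi_\omega$ by less than $\pi/2$, with equality of the two angles when $\omega=\omega_0$. So the difference grows by at least $7-\pi-\phi>\pi$, and it is at least $\pi$ at $t_j$. By continuity, some $\omega\in\Omega$ has $\varphi_\omega(t_j)\equiv\pi/4$ modulo $\pi$. For this $\omega$, Step 1 shows that $A_j$ and $B_j$ have the same sign and that $|A_j|\gtrsim\kappa^{-3}$. Then $b_{j-1}|A_j|\le|G_{j-1}|\le\kappa\sqrt\theta$, which proves the claim.

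Steps 3 and 4 give (10) for $j-1$. This completes the induction and proves (ii) and (iii).

*Step 5: proof of (iv).* By (9) and (ii), $|B(t)|\lesssim\sqrt\kappa$ on $[t_{k_0},t_n]$. Let $e_i$ be the value of $|B|$ at the right end of $I_i$, so that $e_1=0$. Combining this bound with (7) gives
$$
\bar B_i\le e_i+C\min(T_i,\sqrt\kappa),\qquad e_{i+1}\le\mathrm e^{-\phi}e_i+C\min(T_i,\sqrt\kappa).
$$
Young's convolution inequality and (iii) give (iv). ∎

From now on, $\omega$ and $k_0$ are fixed, $\lambda=\omega^2$, and each $I_i$ is replaced by its intersection with $[t_{k_0},t_n]$. Coefficients with two indices, and $\Theta_k\triangleq\Theta_k(1)$, refer to the fast block, whose curvature is $1$.

### 5.4 The Hard Potential

Write $u\triangleq\omega x$, $p\triangleq(|y|^2-m)/\sqrt m$ and $\chi(t)\triangleq-t\psi(t)$. The last term of (3) is
$$
w(u,p)\triangleq c_0s^2\chi(u/s)\psi(p/s).
$$
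We have $|w|\le2c_0s^2$. The first derivatives of $w$ are $\mathrm O(c_0s)$, and its second derivatives are $\mathrm O(c_0)$. On its support, $|\nabla_yp|\le3$ and $\nabla_y^2p=2\mathrm I_m/\sqrt m$. We can therefore fix a universal $c_0\le0.01$ such that $|w_u|,|w_p|,|\nabla_yw|\le s$ and the Hessian of $w$ in $(u,y)$ has norm at most $\frac12$. Then $\frac\lambda2\mathrm I_d\preceq\nabla^2U\preceq\frac32\mathrm I_d$, so Assumption 2.1 holds.

Let $\mu\triangleq\mathrm N(0,1/\lambda)\otimes\mathrm N(0,\mathrm I_m)$.

**Lemma 5.3.** *We have $\sqrt\alpha\,\mathrm W_2(\mu,\pi)\le s$ and $\pi(u\ge\frac23c_0s)\ge0.99$.*

*Proof.* The logarithm of $\mathrm d\pi/\mathrm d\mu$ is bounded in absolute value by $4c_0s^2$. Talagrand's inequality for strongly log-concave measures gives $\alpha\mathrm W_2^2\le2\,\mathrm{KL}(\mu\|\pi)\le8c_0s^2$.

The complement of $\{|u|\le s,\ |p|\le s\}$ has $\pi$-measure at most $4\mathrm e^{4c_0s^2-s^2/8}$. Conditionally on this set, $u$ has law $\mathrm N(c_0s,1)$ truncated to $[-s,s]$. The second claim follows because $s$ is large. ∎

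Let $(u_k,v_k)$ be the scaled slow position and the slow momentum of the chain. From here on, $(Y_k,V_k)$ denotes the position and momentum of the fast block. Set
$$
p\triangleq\frac{|Y|^2-m}{\sqrt m},\qquad q\triangleq\frac{\langle Y,V\rangle}{\sqrt m},\qquad r\triangleq\frac{|V|^2-m}{\sqrt m},\qquad\rho\triangleq\sqrt{p^2+2q^2+r^2}.
$$
Call an index $k<n$ *cold* if $|p_k|\le2s$. A superscript $0$ marks the chain with $w=0$, driven by the same initial state and noise. Since $w$ acts only at cold indices,
$$
|u_n-u_n^0|\le s\sum_{l\text{ cold}}\lambda|G_l|,\qquad|Y_k-Y_k^0|\le s\sum_{l<k}|G_{k,l}|\le s\sqrt{n\Theta_k}. \tag{12}
$$
Our goal is to show that the first sum is small.

By Lemma 5.2(ii), we can cut $\{k_0,\dots,n-1\}$ into deterministic *windows* $J=\{j,\dots,j'-1\}$ with $\frac12\le\ell_{j,j'}\le1$. The last window may be shorter. We identify $J$ with the interval $[t_j,t_{j'}]$. For $k\in J$, Lemma 5.1(i) and (ii) give
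$$
Y_k=O_k+\Xi_k+\Delta_k,\qquad O_k\triangleq A_{k,j}Y_j+B_{k,j}V_j,\qquad|\Delta_k|\le s. \tag{13}
$$
Here $\Delta_k$ is the effect of $w$. The noise $\Xi_k\sim\mathrm N(0,\sigma_{k,j}^2\mathrm I_m)$ is independent of $O_k$, and $\sigma_{k,j}^2\le2$.

Call $k$ *typical* if $|Y_k^0|\ge\sqrt{1+\Theta_k}\,(\sqrt m-s)$ and, when $k\ge k_0$, also
$$
|\langle O_k,\Xi_k\rangle|\le s|O_k|,\qquad\big||\Xi_k|^2-m\sigma_{k,j}^2\big|\le s\sqrt m .
$$
Each index is atypical with probability at most $C\mathrm e^{-cs^2}$. By (9) and Markov's inequality, with probability at least $0.99$,
$$
\sum_{l\text{ atypical}}\lambda|G_l|\le1/\kappa. \tag{14}
$$
Let $\mathcal C$ be the set of indices that are both cold and typical.

**Lemma 5.4.** *Every $k\in\mathcal C$ has $\Theta_k\le C_1\nu\theta$, for a universal $C_1$. Moreover, $\sum_{l\in\mathcal C,\,l<k_0}\lambda|G_l|\lesssim1/\kappa$.*

*Proof.* A cold index has $|Y_k|\le\sqrt m+s$. For $k\in\mathcal C$, (12) thus gives
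$$
(1-\theta)\sqrt{1+\Theta_k}\le1+\theta+\sqrt{\nu\theta\,\Theta_k}.
$$
Since $\nu\theta$ is negligible, this forces $\Theta_k\le1$. It then gives $0.4\,\Theta_k\le3\theta+\sqrt{\nu\theta\,\Theta_k}$, which proves the first claim.

Group the elements of $\mathcal C$ below $k_0$ from left to right. Open a new group at the first element whose $\ell$-distance from the start of the current group exceeds $1$. Suppose $k$ opens a group other than the first, and let $j$ be the largest index with $\ell_{j,k}>1$. Lemma 5.1(ii) gives $\sum_{l=j}^{k-1}G_{k,l}\ge\frac14$, so $k-j\ge1/(16\Theta_k)\gtrsim1/(\nu\theta)$. The previous group starts at or before $j$. Hence there are $\mathrm O(1+n\nu\theta)=\mathrm O(\kappa^2)$ groups.

Consider a group with first and last elements $k$ and $k'$, so that $\ell_{k,k'}\le1$. By (4), (7) and Lemma 5.2(i),
$$
\lambda\int_{t_k}^{t_{k'}}|B|\le\lambda\Big(\max_{l\le k'}|A_l|+|B_{k'}|\Big)\lesssim\kappa^{-3}.
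$$
The remaining term $\lambda|G_{k'}|\le\sqrt\theta$ is negligible. Summing over the groups proves the second claim. ∎

### 5.5 Cold Time Within a Window

Let $\mathcal T$ be the union of the intervals $[t_k,t_{k+1}]$ over $k\in\mathcal C$ with $k\ge k_0$. The next lemma holds whatever the state at the start of the window.

**Lemma 5.5.** *Let $J=\{j,\dots,j'-1\}$ be a window with $n_J$ steps.*

*(i) We have $\sum_i|\mathcal T\cap J\cap I_i|^2\lesssim(n_J\theta)^{1/3}+\mathsf{neg}$.*

*(ii) If $J$ lies in one segment and $H_J\triangleq\sqrt m\sum_{l\in J}h_l^2$, then*
$$
|\mathcal T\cap J|\lesssim\sqrt{\frac{s+\min(H_J,\nu s)}{\rho_j}}+\mathsf{neg}.
$$

*Proof.* For $j\le k\le j'$, let $\Phi_k\triangleq S_{k-1}\cdots S_j$, $\Pi_k\triangleq\det\Phi_k$ and $z_k\triangleq B_{k,j}/A_{k,j}\in[0,2]$. Note that
$$
\gamma_l^2(a_l^2-\delta_lb_l)=1-\delta_l-\delta_l\gamma_lh_l>0.
$$
Hence $\delta_l\le\det S_l\le\delta_l+a_l^2$. Expanding the first row of $\Phi_{k'}$ in the rows of $\Phi_k$ gives, for $k<k'$,
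$$
z_{k'}-z_k=\frac{B_{k',k}\,\Pi_k}{A_{k,j}A_{k',j}} .
$$
In particular, $z_{k'}-z_k\le4\Pi_k$ and $z_{k+1}-z_k\ge a_k\Pi_k>0$.

Since $\sum_{l\in J}a_l^2\le1$, we have $\Pi_k\le\mathrm e\,\Pi_{l+1}$ for $l<k$. Also,
$$
a_l/\det S_l\ge\tfrac12\min(a_l/\delta_l,\,1/a_l)\ge\tfrac12\min(h_l,1)\ge\tfrac12\ell_{l,l+1}.
$$
Summing over $l$ gives $z_k-z_{k''}\ge\Pi_k\ell_{k'',k}/(2\mathrm e)$ for $k''<k$. Therefore
$$
z_{k'}-z_k\le\frac{8\mathrm e}{\ell_{k'',k}}\,(z_k-z_{k''})\qquad(k''<k<k'). \tag{15}
$$

For $l\in J$, define the affine function $g_l(z)\triangleq(1,z)\,\Phi_{l+1}^{-1}(b_l,a_l)^\top$. It satisfies $g_l(z_k)=G_{k,l}/A_{k,j}$ for $k>l$, so $g_l(z_{l+1})>0$. At $z_l$ it has the sign of $\delta_lb_l-a_l^2$, which is negative. Thus $g_l$ is increasing, and its positive part vanishes at $z_k$ for all $k\le l$. Put
$$
Q(z)\triangleq p_j+2q_jz+r_jz^2,\qquad F(z)\triangleq\sqrt m\sum_{l\in J}g_l(z)_+^2 .
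$$

Let $k\in\mathcal C\cap J$. By (13), $|O_k|\lesssim\sqrt m$, and then $|Y_k|^2=|O_k|^2+m\sigma_{k,j}^2+\mathrm O(s\sqrt m)$. By Lemma 5.1(i), this reads $p_k=A_{k,j}^2\,(Q+F)(z_k)+\mathrm O(s)$. Hence
$$
|Q(z_k)+F(z_k)|\lesssim s\qquad\text{for all }k\in\mathcal C\cap J. \tag{16}
$$

(i) Suppose $k_1<k_2<k_3<k_4$ belong to $\mathcal C\cap J$, with consecutive $\ell$-distances at least $\varepsilon$. For a function $f$, let $\Lambda f$ be $f(z_{k_4})$ minus the value at $z_{k_4}$ of its quadratic interpolant at $z_{k_1},z_{k_2},z_{k_3}$. By (15), the Lagrange coefficients are $\mathrm O(\varepsilon^{-2})$. Since $\Lambda Q=0$, (16) gives $\Lambda F\lesssim s\varepsilon^{-2}$.

The functional $\Lambda$ is a positive multiple of a third divided difference. It is therefore nonnegative on each $(g_l)_+^2$, whose derivative is convex. For $k_3\le l<k_4$ the interpolant vanishes, so $\Lambda(g_l)_+^2\ge G_{k_4,l}^2$. By Lemma 5.1(ii) and Cauchy–Schwarz,
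$$
\frac{\varepsilon^4}{16\,n_J}\le\sum_{l=k_3}^{k_4-1}G_{k_4,l}^2\lesssim\frac\theta{\varepsilon^2}.
$$
This is impossible for $\varepsilon=C(n_J\theta)^{1/6}$ with $C$ large. Greedy selection then covers $\mathcal T\cap J$ by three intervals, each with $\ell\le\varepsilon+\mathsf{neg}$. Now apply (5).

(ii) Inside a segment, $h_l\asymp a_l$ is negligible and $\Pi_l\ge\mathrm e^{-\phi}$. So $z_{l+1}-z_l\gtrsim h_l$ and $G_{k,l}\le b_l+a_l\lesssim h_l$. This gives $F(z_k)\lesssim H_J$. For $k\in\mathcal C$, Lemma 5.4 also gives $F(z_k)\le4\sqrt m\,\Theta_k\lesssim\nu s$.

By (16), the points $z_k$ with $k\in\mathcal C\cap J$ lie in $\{z\in[0,2]:|Q(z)|\le M\}$, where $M\asymp s+\min(H_J,\nu s)$. This set consists of at most two intervals. If one has length $\varepsilon$, extrapolating $Q$ from it gives $\rho_j\lesssim M/\varepsilon^2$. Each interval thus has length $\mathrm O(\sqrt{M/\rho_j})$, and the claim follows. ∎

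### 5.6 Cold Time Within a Long Segment

A long segment contains many oscillations of the fast block. We use the fact that the perturbation is a gradient to show that it cannot cool the block by resonance.

**Lemma 5.6.** *Let $n_i$ be the number of steps contained in $I_i$. With probability at least $0.99$, every segment with $T_i\ge1$ satisfies*
$$
|\mathcal T\cap I_i|^2\lesssim L^2\big(n_i\theta+\min(T_i,\nu)\big).
$$

*Proof.* *Step 1: restriction.* Let $I'$ run from the first grid time in $I_i$ to the last grid time $t_k\in I_i$ with $\Theta_k\le C_1\nu\theta$. This interval is deterministic, and we take it to be empty if there is no such $t_k$. By Lemma 5.4, it contains $\mathcal T\cap I_i$ up to a set of negligible length. Its steps are negligible and $T_i\lesssim\kappa^4$, so Lemma 5.1(iii) applies with $j'=k$. It gives
$$
|I'|\lesssim\min(T_i,\nu). \tag{17}
$$

On $I'$, interpolate the chain by (1) with the gradient frozen at the last grid time $\underline t\le t$. With $g\triangleq1+2w_p/\sqrt m=1+\mathrm O(\theta)$,
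$$
\begin{aligned}
\mathrm dY&=V\,\mathrm dt,&\mathrm dV&=-(gY)_{\underline t}\,\mathrm dt-\gamma V\,\mathrm dt+\sqrt{2\gamma}\,\mathrm d\mathsf B^y,\\
\mathrm du&=\omega v\,\mathrm dt,&\mathrm dv&=-\omega(u+w_u)_{\underline t}\,\mathrm dt-\gamma v\,\mathrm dt+\sqrt{2\gamma}\,\mathrm d\mathsf B^x.
\end{aligned}
$$
The total friction is at most $\phi$. So, except with probability $C\mathrm e^{-cs^2}$, the two noise integrals stay below $\sqrt m/20$ and $s$ in norm, respectively, throughout $I'$. We work on this event.

Fix a power of two $K\in[1,\kappa^3]$. Let $\tau$ be the first grid time in $I'$ with $\rho\le Ks$, if there is one. Stop the process at the end of $I'$, or earlier if $\rho$ reaches $\sqrt m/100$ after $\tau$. Write $\bar\rho_t\triangleq\sup_{[\tau,t]}\rho$.

*Step 2: the slow factor.* Let $\mathcal V_t$ be the total variation of $\chi(u/s)$ on $[\tau,t]$. We claim that
$$
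\mathcal V_t\lesssim1+\omega(t-\tau). \tag{18}
$$
Cut $[\tau,t]$ at grid times into $\mathrm O(1+\omega(t-\tau))$ pieces of length at most $1/(4\omega)$. Consider a piece on which $\chi(u/s)$ is not identically zero, and let $M=\sup|v|$ there. Then $\sup|u|\le2s+M/4$, and the oscillation of $v$ is at most
$$
\tfrac14(3s+M/4)+\phi M+2s\le M/2+3s .
$$
If $M>6s$, then $v$ keeps its sign and $u$ is monotone. Otherwise $u$ travels a distance of at most $3s/2$. In both cases the piece contributes $\mathrm O(1)$, which proves (18).

*Step 3: heat balance.* Before stopping, $|Y|^2$ and $|V|^2$ lie in $[0.99m,1.01m]$. Within one step, $V$ changes by at most $\sqrt m/8$. Thus $\langle V_t,Y_t-Y_{\underline t}\rangle\asymp m(t-\underline t)$. The injected heat, defined by $\mathcal H_\tau=0$ and
$$
\mathrm d\mathcal H_t\triangleq\frac2{\sqrt m}\,g_{\underline t}\,\langle V_t,Y_t-Y_{\underline t}\rangle\,\mathrm dt,
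$$
is therefore increasing. At grid times, $\mathcal H_t\asymp\sqrt m\sum h_l^2$, where the sum runs over the steps in $[\tau,t]$. Itô's formula gives
$$
\begin{aligned}
\mathrm dp&=2q\,\mathrm dt,\\
\mathrm dq&=(r-p-2w_p-\gamma q+R^q)\,\mathrm dt+\mathrm dM^q,\\
\mathrm dr&=(-2q-2\gamma r+R^r)\,\mathrm dt+\mathrm d\mathcal H+\mathrm dM^r.
\end{aligned}\tag{19}
$$
The martingales $M^q$ and $M^r$ have total quadratic variation $\mathrm O(1)$, and $R^r=2(1-g_{\underline t})q=\mathrm O(\theta\bar\rho)$.

To bound $R^q$, use
$$
\langle Y_t,Y_{\underline t}\rangle=m+\tfrac12\sqrt m\,(p_t+p_{\underline t})-\tfrac12|Y_t-Y_{\underline t}|^2
$$
and $|w_p(t)-w_p(\underline t)|\lesssim|p_t-p_{\underline t}|+s(\mathcal V_t-\mathcal V_{\underline t})$. These give
$$
|R^q_t|\lesssim(\theta+t-\underline t)\,\bar\rho_t+\sqrt m\,(t-\underline t)^2+s(\mathcal V_t-\mathcal V_{\underline t}).
$$
By (17), it follows that $\int_\tau^t(|R^q|+|R^r|)\le\mathsf{neg}\cdot(\bar\rho_t+\mathcal H_t+s\mathcal V_t)$.

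Consider the energy $\mathcal E\triangleq(\rho^2+4w+s^2)^{1/2}$. It satisfies $\max(\rho,s/2)\le\mathcal E\le\rho+2s$. As a function of $(q,r)$, it has a bounded gradient and a Hessian of size $\mathrm O(1/s)$. The conservative terms of (19) cancel in $\mathcal E\,\mathrm d\mathcal E$, because
$$
2pq+2q(r-p-2w_p)-2rq+4w_pq=0 .
$$
Of the remaining terms in $\mathrm d\mathcal E$:

- friction contributes a nonpositive amount;
- the heat contributes at most $\mathrm d\mathcal H$;
- the motion of $u$ contributes at most $s\,\mathrm d\mathcal V$;
- the Itô correction contributes $\mathrm O(1/s)$ in total.

By the exponential martingale inequality, $M^r$ and the martingale part of $\mathcal E$ stay below $s$ in absolute value, except with probability $C\mathrm e^{-cs^2}$. Using (18) and absorbing the remainders, we obtain
$$
\bar\rho_t\le2\mathcal H_t+Cs\big(K+\omega(t-\tau)\big). \tag{20}
$$
The right side is at most $\mathsf{neg}\cdot\sqrt m$, so the process is not stopped early.

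Now let $t\in I'$ be any grid time with $\rho_t\le Ks$. Adding the first and third lines of (19) and integrating gives $\mathcal H_t\le4Ks+3\phi\bar\rho_t$. Since $6\phi<\frac12$, (20) yields $\mathcal H_t\lesssim s(K+\omega(t-\tau))$. By Cauchy–Schwarz,
$$
(t-\tau)^2\lesssim n_i\mathcal H_t/\sqrt m\lesssim n_i\theta\big(K+\omega(t-\tau)\big).
$$
As $\omega^2n_i\theta\lesssim1$, we conclude that
$$
t-\tau\lesssim\sqrt{Kn_i\theta},\qquad\mathcal H_t\lesssim Ks. \tag{21}
$$
By Lemma 5.2(iii), there are $\mathrm O(\kappa L^2)$ pairs $(i,K)$. So (21) holds for all of them with probability at least $0.99$.

*Step 4: summing over windows.* The windows that straddle an end of $I'$ contribute $\mathrm O(1)$ to $|\mathcal T\cap I'|$. For a window $J\subset I'$ starting at $j$, define its level as the least power of two $K\ge1$ with $\rho_j\le Ks$.

By Lemma 5.5(ii) and (17), the windows of level above $\kappa^3$ contribute $\mathrm O(\nu\sqrt{\nu/\kappa^3})+\mathsf{neg}=\mathrm O(1)$.

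Fix a level $K\le\kappa^3$ and set aside its last window, which has length $\mathrm O(1)$. Apply (21) at the start of that window. The other windows of this level number $\mathrm O(\min(\sqrt{Kn_i\theta},|I'|))$, and they satisfy $\sum_JH_J\lesssim Ks$. Each has
$$
|\mathcal T\cap J|\lesssim K^{-1/2}+\sqrt{H_J/(Ks)} .
$$
This follows from Lemma 5.5(ii) when $K\ge2$, and is trivial when $K=1$. By Cauchy–Schwarz, the level contributes $\mathrm O(1+\sqrt{n_i\theta}+\sqrt{|I'|})$. There are $\mathrm O(L)$ such levels, and (17) completes the proof. ∎

### 5.7 Proof of Theorem 3.1

Work on the event, of probability at least $0.98$, on which (14) and the conclusion of Lemma 5.6 hold. Call a segment *long* if $T_i>L^5$, and *short* otherwise.

A long segment has $\min(T_i,\nu)\le(L^{-5}+\nu/\kappa)\min(T_i^2,\kappa)$. By Lemmas 5.6 and 5.2(iii),
$$
\sum_{\text{long}}|\mathcal T\cap I_i|^2\lesssim L^2\nu+\kappa L^3(L^{-5}+\nu/\kappa)\lesssim\kappa L^{-2}.
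$$

A short segment meets $\mathrm O(L^5)$ windows, since every window but the last has length at least $\frac12$. In total, only $\mathrm O(\kappa L)$ windows meet a short segment. Indeed, by (5) and Lemma 5.2(iii), only $\mathrm O(\kappa L)$ windows avoid all segments with $T_i>\sqrt\kappa$. Any other window that meets a short segment contains an endpoint of one of the $\mathrm O(L)$ segments with $T_i>\sqrt\kappa$. Cauchy–Schwarz, Lemma 5.5(i) and Hölder's inequality now give
$$
\sum_{\text{short}}|\mathcal T\cap I_i|^2\lesssim L^5(\kappa L)^{2/3}\nu^{1/3}+\mathsf{neg}\lesssim\kappa L^{-4/3}.
$$

Combining these bounds with (7) and Lemma 5.2(iv), we get
$$
\sum_{l\in\mathcal C,\ l\ge k_0}\lambda|G_l|\le\lambda\sum_i\bar B_i\,|\mathcal T\cap I_i|\lesssim\frac1\kappa\sqrt{\kappa L}\,\sqrt{\kappa L^{-4/3}}=L^{-1/6}.
$$
Adding (14) and Lemma 5.4 shows that $\sum_{l\text{ cold}}\lambda|G_l|\le c_0/6$ once $\kappa\ge\kappa_\star$.

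By (8), $u_n^0$ is a centered Gaussian with variance at most $2$. So (12) gives $\mathbb P(u_n\le\frac13c_0s)\ge0.97$, whereas $\pi(u\ge\frac23c_0s)\ge0.99$ by Lemma 5.3. Hence $\mathrm{TV}\ge0.96$. Under any coupling, the two values of $u$ differ by at least $c_0s/3$ with probability at least $0.96$. Since $\sqrt\alpha\ge\omega/\sqrt8$, the Wasserstein bound holds with $c_\star=c_0/10$. ∎

### 5.8 Proof of Proposition 3.3

Normalize $\alpha=1$ and $\beta=\kappa$, and write $\varepsilon\triangleq\epsilon/\sqrt d\le\frac12$. We use the notation of Section 5.2 for general $\lambda$.

*Lower bound.* Take $U=\lambda|x|^2/2$ and start from $\pi$ translated by a vector of length $\sqrt d$. Accuracy forces $|A_{n,0}(\lambda)|\le\frac12$ on $[1,\kappa]$. This polynomial has degree at most $n$ and equals $1$ at $0$. The extremal property of Chebyshev polynomials gives $n\gtrsim\sqrt\kappa$.

Moreover, (6) and Cauchy–Schwarz give $\Theta_n(1)\ge(1-A_{n,0}(1))^2/n\ge1/(4n)$. Starting from $\pi$ itself forces $\sqrt{1+\Theta_n(1)}-1\le\varepsilon$. Hence $n\gtrsim1/\varepsilon$.

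*Upper bound.* Let $M\triangleq\lceil C\log(\kappa/\varepsilon)\rceil$ and $n_0\triangleq\lceil C(\sqrt\kappa+M/\varepsilon)\rceil$, with $C$ large. A *round* of scale $T\le1$ consists of $n_0$ frictionless steps of size $h=T/n_0$, followed by $n_0$ LMC steps of size $h^2$. Each round begins with an independent standard Gaussian momentum.

Center the target and fix an eigendirection of curvature $\lambda\in[1,\kappa]$. A round multiplies the position by some $\varrho$ and adds independent centered Gaussian noise. It maps $\mathrm N(0,1/\lambda)$ to $\mathrm N(0,(1+\vartheta)/\lambda)$ for some $\vartheta\ge0$.

Put $\zeta=\lambda h^2\le1$. In the coordinates $(\sqrt\lambda\,x,v)$, a frictionless step has norm $1+\zeta/2$ and differs from the rotation by $\sqrt\zeta$ by $\mathrm O(\zeta)$. An LMC step multiplies the position by $1-\zeta$ and maps an excess variance $\vartheta$ to $(1-\zeta)^2\vartheta+\zeta^2$. Therefore
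$$
|\varrho|\le1,\qquad\vartheta\le(\mathrm e^{n_0\zeta}-1)\,\mathrm e^{-2n_0\zeta}+n_0\zeta^2\le2\lambda T^2/n_0 .
$$
If $\lambda T^2\in[\frac14,1]$, then also $|\varrho|\le\cos\frac12+\mathrm O(1/n_0)\le0.9$.

Run $M$ rounds at each scale $T=1,\frac12,\dots,2^{-\lceil\log_4\kappa\rceil}$, in this order. Every $\lambda$ has a scale $T_\lambda$ with $\lambda T_\lambda^2\in[\frac14,1]$. So the schedule contracts $\mathrm W_2$ by a factor $0.9^M$.

Started from the target, the rounds of scale at most $T_\lambda$ leave an excess variance of at most $3M/n_0$. The earlier rounds leave at most $0.9^{2M}\cdot3M\kappa/n_0$. The total is at most $\varepsilon/2$, so
$$
\mathrm W_2(\mathrm{Law}(X_n),\pi)\le0.9^M\sqrt d+\varepsilon\sqrt d/4\le\epsilon/2 .
$$
The schedule has $\mathrm O(n_0M\log\kappa)$ steps, and Section 2.3 converts them into KLMC steps. ∎
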